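# Wavelet estimation of possibly unbounded spectral densities of linear processes: exact minimax rates over Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study spectral density estimation for a mean-zero linear process whose innovations are independent with bounded fourth moments. The filter need only be square summable, and the spectral density may vanish or be unbounded. We propose a tree thresholding estimator based on piecewise polynomial wavelets of order $r$, with a threshold constant that is sufficiently large in terms of $r$ alone. Put $\sigma=s+1/2-1/p$ and $\nu=s/(2s+1)$. Over every Besov ball $B^s_{p,q}(M)$ with $0<p,q\le\infty$ and $(1/p-1/2)_+<s<r$, its mean integrated squared error (MISE) is at most a constant times $M^2n^{-2\min(\sigma,\nu)}$, with an additional factor $(\ln n)^{(1-2/q)_+}$ when $\sigma=\nu$. The estimator does not use $s,p,q,M$ or the moment bound. We prove a lower bound of the same order, including the power of the logarithm, for Gaussian innovations. The minimax rate therefore has an elbow at $\sigma=\nu$, which does not occur in Gaussian regression. On uniformly bounded spectral densities the elbow disappears, and the same estimator attains $n^{-2s/(2s+1)}$ over the whole range above.

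**Short title:** Unbounded spectral densities

**2010 Mathematics Subject Classification:** Primary: 62M15; Secondary: 62G05, 62G20, 62M10

**Keywords:** Tree thresholding; linear processes; tapered periodogram; minimax rate; Besov spaces.

## 1 Introduction

The spectral density of a stationary series shows how its variance is distributed over frequencies; see Brillinger (1981) and Brockwell and Davis (1991). Its most informative features are often narrow, high peaks, produced by nearly periodic components or by long memory. The standard deviation of the periodogram is proportional to the spectral density, so these features lie exactly where the data are noisiest.

Wavelet thresholding adapts to local features, and in Gaussian regression it is minimax over a wide scale of Besov classes (Donoho and Johnstone, 1998). Neumann (1996) and Fryzlewicz et al. (2008) applied it to the periodogram under cumulant conditions, obtaining adaptation up to a logarithmic factor. Li and Zhang (2019), whose work is our starting point, treat linear processes. Their Theorem 3.2 bounds the MISE by $C(\ln n/n)^{2s/(2s+1)}$ over $B^s_{p,q}(M)$ when $p,q\ge1$ and $s>1/p$. They assume sub-Gaussian innovations, filter coefficients with $\sum_{j\ge k}|\varphi_j|=O(k^{-a})$ for some $a>1$, and a spectral density bounded away from zero and infinity.

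Adaptation without logarithmic loss is known for Sobolev classes (Efromovich, 1998) and, for Gaussian series, for a range of Besov balls (Comte, 2001). Comte's penalty involves $\|f\|_\infty$ or an estimate of it, although she also gives extensions to long memory. The thresholds of Bigot et al. (2009) involve $\|f\|_\infty$ as well. When $1/p-1/2<s<1/p$, a Besov ball is compact in $L^2$ but contains unbounded functions. For probability densities and independent data, Birgé (2014) showed that the usual rate can fail in this range, and Sart (2021) obtained minimax or nearly minimax bounds there. To our knowledge, the minimax rate for spectral densities in this range has not been determined.

In this paper we determine it, and attain it adaptively. In the setting of Li and Zhang, our estimator removes the logarithm, replaces sub-Gaussianity by four moments, and needs neither a decay rate for the filter nor bounds on the spectral density. Beyond that setting we find two further regimes. In one, the rate is polynomially slower than in regression. On the boundary between the regimes, the rate contains a power of $\ln n$ that depends on $q$.

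Several ingredients are borrowed. Penalized pruning of dyadic trees comes from Donoho (1997), and the trees used in our proof follow the approximation schemes of Birgé and Massart (2000) and Cohen et al. (2001). Thresholds built from local averages of the periodogram are due to Fryzlewicz et al. (2008). Tapering to control leakage from peaks is classical; see Dahlhaus (1988). Like Li and Zhang, we reduce wavelet coefficients to quadratic forms in the innovations, but we use the inequality of Giné et al. (2000) in place of the Hanson–Wright inequality. The main new steps are a threshold that looks at all ancestors of a coefficient, a splitting of the filter according to the local height of the spectrum, and a lower bound that places perturbations on peaks of all widths at once.

Section 2 describes the model and the estimator. Section 3 states and discusses the results, Section 4 deals with computation, and Section 5 contains the proofs.

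## 2 Preliminaries

### 2.1 Linear processes

We observe $X_1,\dots,X_n$, $n\ge2$, from

$$X_t=\sum_{j\in\mathbb Z}\varphi_jZ_{t-j},\qquad \varphi_j\in\mathbb R,\quad \sum_j\varphi_j^2<\infty. \tag{2.1}$$

Our only probabilistic assumption is the following.

**A1:** The $Z_t$ are independent, with $EZ_t=0$, $EZ_t^2=1$ and $EZ_t^4\le\mu$.

The spectral density is $f=|A|^2/(2\pi)$, where $A(x)=\sum_j\varphi_je^{-\mathbf ijx}$ and $\mathbf i=\sqrt{-1}$. Since $f$ is even, we estimate it on $[0,\pi]$ and write $\|\cdot\|$ for the norm of $L^2[0,\pi]$. Functions on $[0,\pi]$ are extended evenly and periodically when needed. The average of $g$ over a set $\Omega$ is denoted by $\langle g\rangle_\Omega$.

### 2.2 Wavelets

Fix an integer $r\ge1$. Let $\mathcal D_j$ be the partition of $[0,\pi]$ into $2^j$ equal intervals, said to be of level $j$. The two halves of a dyadic interval are its children. Let $P$ be the orthogonal projection onto polynomials of degree less than $r$ on $[0,\pi]$.

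For a dyadic interval $I$, consider the functions that vanish outside $I$, are polynomials of degree less than $r$ on each child of $I$, and are orthogonal to all polynomials of degree less than $r$. They form an $r$-dimensional space, with orthogonal projection $Q_I$ and an orthonormal basis $\psi_{I,1},\dots,\psi_{I,r}$ satisfying $\|\psi_{I,i}\|_\infty\le C|I|^{-1/2}$. These are the wavelets of Alpert (1993). Every $g\in L^2[0,\pi]$ has the orthogonal expansion $g=Pg+\sum_IQ_Ig$.

Define $L$ by $2^{L-1}\le n<2^L$. A dyadic interval of level $j<L$ is called a *node*, and for such an interval we put $N_I=N_j=n2^{-j}\ge1$. A *branch at* a dyadic interval $J$ is a possibly empty set of nodes contained in $J$ that includes the parent of each of its members other than $J$. A *tree* is a branch at $[0,\pi]$. For a tree $T$, put $P_T=P+\sum_{I\in T}Q_I$.

### 2.3 Spectral density function spaces

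Let $\omega_r(f,t)_p$ be the $r$-th modulus of smoothness of a $2\pi$-periodic function in $L^p[-\pi,\pi]$. For $0<s<r$ and $0<p,q\le\infty$, let $B^s_{p,q}(M)$ be the set of even, nonnegative, periodic $f$ with

$$\|f\|_{L^p[-\pi,\pi]}+\big\|\big(2^{js}\omega_r(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell^q}\le M .$$

For $p,q\ge1$ this norm is equivalent to the usual sequence norm in a sufficiently regular periodic wavelet basis (Meyer, 1992). Throughout,

$$\sigma=s+\frac12-\frac1p,\qquad \nu=\frac{s}{2s+1},\qquad 
\rho_n=\begin{cases}n^{-2\nu},&\sigma>\nu,\\ n^{-2\nu}(\ln n)^{(1-2/q)_+},&\sigma=\nu,\\ n^{-2\sigma},&\sigma<\nu.\end{cases} \tag{2.2}$$

### 2.4 Wavelet-based estimators

Let $h_t=\sin(\pi t/(n+1))$ and $c_n=(\pi(n+1))^{-1/2}$. The tapered periodogram is

$$Y(\lambda)=|D(\lambda)|^2,\qquad D(\lambda)=c_n\sum_{t=1}^nh_tX_te^{-\mathbf it\lambda}.$$

For nodes $I\subseteq J$, put $d(I,J)=\log_2(|J|/|I|)$ and define the weights and thresholds

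$$w(I,J)=1+\frac{d(I,J)^2}{N_I},\qquad \hat\delta_I^2=\frac{\kappa}{n}\max_{J\supseteq I}\,w(I,J)\langle Y\rangle_J^2, \tag{2.3}$$

where the maximum is over nodes and $\kappa>0$ is a constant. Our estimator is

$$\hat f=P_{\hat T}Y,\quad\text{where $\hat T$ is the smallest tree maximizing }\sum_{I\in T}\big(\|Q_IY\|^2-\hat\delta_I^2\big). \tag{2.4}$$

The second term of $w$ matters only at the finest levels. There a coefficient involves few Fourier frequencies and has exponential rather than Gaussian tails. These levels are retained because the least favourable peaks can have width $1/n$.

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on $r,\kappa,\mu,s,p,q$, but never on $n$, $M$, $f$ or the filter.

## 3 Main results and discussions

**Theorem 3.1** *There is a constant $\kappa_0$, depending only on $r$, with the following property. Let $\kappa\ge\kappa_0$, $0<p,q\le\infty$ and $(1/p-1/2)_+<s<r$. Then, for all $n\ge2$ and $M>0$, and every process (2.1) that satisfies* **A1** *and has spectral density $f\in B^s_{p,q}(M)$,*

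$$E\|\hat f-f\|^2\le CM^2\rho_n .$$

The next theorem shows that this rate is minimax over these processes whenever $\mu\ge3$.

**Theorem 3.2** *Let $0<p,q\le\infty$, $0<s<r$ and $\sigma\ge0$, and let the innovations be standard Gaussian. Then, for all $n\ge2$ and $M>0$,*

$$\inf_{\tilde f}\ \sup_{f\in B^s_{p,q}(M)}E\|\tilde f-f\|^2\ge cM^2\rho_n ,$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

The slower rates are due entirely to the absence of a uniform bound on $f$.

**Theorem 3.3** *Under the assumptions of Theorem 3.1, suppose also that $f\le M$. Then*

$$E\|\hat f-f\|^2\le CM^2n^{-2s/(2s+1)}.$$

*For Gaussian innovations, the minimax risk over $\{f\in B^s_{p,q}(M):f\le M\}$ is at least $cM^2n^{-2s/(2s+1)}$.*

**Remark 3.1** The condition $s>1/p$ of Li and Zhang (2019) implies $\sigma>1/2>\nu$, so in their setting Theorem 3.1 gives $n^{-2s/(2s+1)}$. At the other end, Theorem 3.2 shows that no estimator is uniformly consistent when $\sigma=0$. The restriction $s>1/p-1/2$ in Theorem 3.1 is therefore sharp.

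**Remark 3.2** In Gaussian regression, the minimax rate under squared $L^2$ loss is $n^{-2\nu}$ whenever $\sigma>0$. The difference here comes from peaks of width $1/n$ and height $Mn^{1/p-s}$. Such a peak covers only a bounded number of Fourier frequencies, so its height cannot be estimated consistently, and its squared norm is of order $M^2n^{-2\sigma}$. For $p=1$ the elbow is at $s=(1+\sqrt5)/4$, and the minimax rate is $n^{-(2s-1)}$ for $1/2<s<(1+\sqrt5)/4$. When $\sigma=\nu$, peaks of all dyadic widths are equally difficult, which produces the logarithm.

**Remark 3.3** Poles at unknown frequencies are covered. Suppose that $|f^{(k)}(\lambda)|\le C\operatorname{dist}(\lambda,\Theta)^{-2d-k}$ for $0\le k\le r$, where $\Theta$ is a finite set and $0<d<1/4$. Integrating separately near and away from $\Theta$ gives $\omega_r(f,t)_p\le Ct^{1/p-2d}$ for $2d<1/p<r+2d$. Thus $f$ lies in a ball of $B^s_{p,\infty}$ with $s=1/p-2d$ and $\sigma=1/2-2d$. If $d>1/(8r+4)$, taking $s$ close to $r$ in Theorem 3.1 gives a MISE of order at most $n^{-(1-4d)}$.

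## 4 Implementation

The function $Y$ is a trigonometric polynomial of degree less than $n$. Its first $r$ moments on all intervals of $\mathcal D_L$ can therefore be obtained from $r$ fast Fourier transforms. The two-scale relations then give all $Q_IY$ and $\langle Y\rangle_I$, and each threshold is a maximum of at most $L$ numbers.

To find $\hat T$, put $g_I=0$ at level $L$ and compute upwards

$$g_I=\max\{0,\ \|Q_IY\|^2-\hat\delta_I^2+g_{I'}+g_{I''}\},$$

where $I'$ and $I''$ are the children of $I$. A node belongs to $\hat T$ exactly when $g$ is positive at that node and at all its ancestors. The total cost is $O(n\ln n)$. Replacing $\hat f$ by its positive part cannot increase the loss. We have not optimized $\kappa_0$, and we make no claim about numerical performance.

## 5 Proofs

Assume that $f\in L^2$ and $f\ne0$. Put $H(x)=\sum_{t=1}^nh_te^{-\mathbf itx}$ and $K=c_n^2|H|^2$. Then $K$ is a probability density on $[-\pi,\pi]$, and

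$$EY=f_n:=K*f>0 .$$

We first break the error into three parts. Fix a nonempty tree $T$, and let $\mathcal P$ consist of those children of members of $T$ that are not in $T$. Then $\mathcal P$ partitions $[0,\pi]$, and $P_T$ is the projection onto piecewise polynomials of degree less than $r$ on $\mathcal P$. Write $e_I=Q_I(Y-f_n)$ and

$$\Delta_J=\max_{S\text{ branch at }J}\ \sum_{I\in S}\big(3\|e_I\|^2-\hat\delta_I^2\big).$$

Comparing $\hat T$ with $\hat T\cup T$ in (2.4) gives $\sum_{T\setminus\hat T}\|Q_IY\|^2\le\sum_T\hat\delta_I^2$. Hence

$$\sum_{I\in T\setminus\hat T}\|Q_If_n\|^2\le2\sum_{I\in T}\big(\|e_I\|^2+\hat\delta_I^2\big).$$

For $J\in\mathcal P$, the set $S=\{I\in\hat T:I\subseteq J\}$ is a branch at $J$. Comparing $\hat T$ with $\hat T\setminus S$ gives $\sum_S\hat\delta_I^2\le2\sum_S(\|Q_If_n\|^2+\|e_I\|^2)$. Hence

$$\sum_{I\in S}\|e_I\|^2\le2\sum_{I\in S}\|Q_If_n\|^2+\Delta_J .$$

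By orthogonality, these inequalities imply

$$\|\hat f-f_n\|^2\le3\|f_n-P_Tf_n\|^2+\Big\{\|P(Y-f_n)\|^2+\sum_{I\in T}\big(3\|e_I\|^2+2\hat\delta_I^2\big)\Big\}+\sum_{J\in\mathcal P}\Delta_J. \tag{5.1}$$

Lemmas 5.1–5.6 bound the expectation of (5.1). Lemmas 5.7–5.9 then choose $T$ for a Besov ball.

We begin with known facts on quadratic forms. Write $\|\xi\|_{(k)}=(E|\xi|^k)^{1/k}$, and let a prime denote an independent copy of a sequence. The inequalities extend from finite to square summable arrays by $L^2$ approximation and Fatou's lemma.

**Lemma 5.1** *Let $a=(a_{uv})$ be a real array and let $k\ge2$.*

(i) *Under* **A1**, $\operatorname{Var}(\sum a_{uv}Z_uZ_v)\le2\mu\sum a_{uv}^2$.

(ii) *If the pairs $(V_u,W_u)$ are independent and centered, then*

$$\Big\|\sum_{u\ne v}a_{uv}V_uW_v\Big\|_{(k)}\le4\Big\|\sum_{u\ne v}a_{uv}V_uW'_v\Big\|_{(k)}.$$

(iii) *Let $a$ be symmetric, and let the $U_u$ be independent and centered, with $EU_u^2\le1$ and $|U_u|\le2B$. Then, with an absolute constant $C$,*

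$$\Big\|\sum_{u,v} a_{uv}U_uU'_v\Big\|_{(k)}\le C\Big\{k^{1/2}\|a\|_{HS}+k\|a\|_{op}+k^{3/2}B\max_u\Big(\sum_va_{uv}^2\Big)^{1/2}+k^2B^2\max_{u,v}|a_{uv}|\Big\}.$$

Part (i) follows by expansion. Part (ii) is the standard decoupling inequality; the random splitting proof of Theorem 6.1.1 in Vershynin (2018) applies unchanged to pairs. Part (iii) is the moment form of Theorem 3.3 in Giné et al. (2000), applied to the kernels $a_{uv}xy$.

The second differences of $(h_t)$, extended by zero, have absolute sum at most $C/n$. Summation by parts gives $|H(x)|\le C\min\{n,(nx^2)^{-1}\}$ for $|x|\le\pi$. Therefore

$$\int_{-\pi}^\pi|H|\le C,\qquad\int_{-\pi}^\pi|x|K(x)\,dx\le C/n. \tag{5.2}$$

We have $D(\lambda)=\sum_uZ_ub_u(\lambda)$, where

$$b_u(\lambda)=\frac{c_n}{2\pi}\int_{-\pi}^\pi A(x)e^{-\mathbf iux}H(\lambda-x)\,dx,\qquad\sum_u|b_u|^2=K*f. \tag{5.3}$$

Integrals against a test function $g$ are taken over $[0,\pi]$.

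**Lemma 5.2** *Let $F=K*f^2$. For every bounded real $g$,*

$$\operatorname{Var}\Big(\int gY\Big)\le \frac Cn\int g^2F .$$

**Proof:** Put

$$\Gamma(\lambda,\lambda')=\sum_ub_u(\lambda)\overline{b_u(\lambda')}=c_n^2\int_{-\pi}^\pi f(x)H(\lambda-x)\overline{H(\lambda'-x)}\,dx.$$

Parseval's identity and $|h_t|\le1$ give $\int_{-\pi}^\pi|\Gamma(\lambda,\lambda')|^2d\lambda'\le4\pi^2c_n^2F(\lambda)$. Since $|\Gamma|$ is symmetric,

$$\sum_{u,v}\Big|\int gb_u\bar b_v\Big|^2=\iint g(\lambda)g(\lambda')|\Gamma|^2\le\iint g(\lambda)^2|\Gamma|^2\le\frac Cn\int g^2F .$$

Now apply Lemma 5.1(i). ∎

The next lemma truncates the spectrum at a height $\gamma$ and the innovations near $n^{1/4}$. Both truncations are used only in the analysis.

**Lemma 5.3** *Let $\gamma>0$ and $F_\gamma=K*(f^2\mathbf 1\{f>\gamma\})$. There are random linear functionals $G_1,G_2,R$ on bounded real functions such that $\int g(Y-f_n)=G_1(g)+G_2(g)+R(g)$ and*

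$$\|G_1(g)\|_{(k)}\le C\gamma n^{-1/2}\big(k^{1/2}\|g\|+kn^{-1/2}\|g\|_\infty\big),\qquad2\le k\le2L, \tag{5.4}$$

$$EG_2(g)^4\le CL^3n^{-3}\gamma^4\|g\|^4, \tag{5.5}$$

$$ER(g)^2\le \frac Cn\Big(\int g^2F_\gamma+\gamma^2\|g\|_1^2\Big). \tag{5.6}$$

*The constant in (5.4) is absolute.*

**Proof:** Split $A$ into $A^-=A\mathbf 1\{f\le\gamma\}$ and $A^+=A\mathbf 1\{f>\gamma\}$. Both are transfer functions of real filters, because $f$ is even. Define $D^\pm$, $b_u^\pm$ and $f^\pm$ accordingly.

By (5.2) and (5.3), $|b_u^-|^2\le C\gamma/n$ and $\sum_u|b_u^-|^2\le\gamma$. The covariance matrix of the series with filter $A^-$ has operator norm at most $2\pi\gamma$. So, for complex $\phi\in L^2[0,\pi]$,

$$\sum_u\Big|\int\phi b_u^-\Big|^2=E\Big|\int\phi D^-\Big|^2\le C\gamma n^{-1}\|\phi\|^2. \tag{5.7}$$

By duality, $\|\sum_ux_ub_u^-\|^2\le C\gamma n^{-1}\sum_ux_u^2$ for real $(x_u)$.

Let $a_{uv}=\operatorname{Re}\int gb_u^-\overline{b_v^-}$, a symmetric array, and let $\tau_u^2=\sum_va_{uv}^2$. The preceding bounds give

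$$|a_{uv}|\le\frac{C\gamma\|g\|_1}{n},\quad\tau_u\le\frac{C\gamma\|g\|}{n},\quad\sum_u\tau_u^2\le\frac{C\gamma^2\|g\|^2}{n},\quad\|a\|_{op}\le\frac{C\gamma\|g\|_\infty}{n}. \tag{5.8}$$

Deleting the diagonal of $a$ at most doubles its operator norm.

Put $B=(n/L^3)^{1/4}$. Let $U_u$ be $Z_u\mathbf 1\{|Z_u|\le B\}$ minus its mean, and let $V_u=Z_u-U_u$ and $W_u=Z_u+U_u$. Then $|U_u|\le2B$, $EU_u^2\le1$, $EV_u^2\le\mu B^{-2}$ and $EV_u^4+EW_u^4\le C$. Define

$$G_1(g)=\sum_{u\ne v}a_{uv}U_uU_v,\qquad G_2(g)=\sum_{u\ne v}a_{uv}V_uW_v .$$

By symmetry, $G_1(g)+G_2(g)=\sum_{u\ne v}a_{uv}Z_uZ_v$. For $k\le2L$ we have $kB+k^{3/2}B^2\le Cn^{1/2}$. Hence (5.4) follows from Lemma 5.1(ii), (iii) and (5.8).

To prove (5.5), recall that independent centered variables satisfy

$$E\Big(\sum x_u\xi_u\Big)^4\le3\Big(\sum x_u^2E\xi_u^2\Big)^2+\sum x_u^4E\xi_u^4 .$$

Thus $\zeta_u=\sum_{v\ne u}a_{uv}W'_v$ has $E\zeta_u^4\le C\tau_u^4$, and Minkowski's inequality gives $E(\sum\zeta_u^2)^2\le C(\sum\tau_u^2)^2$. Decouple $G_2$ and apply the same fourth moment inequality conditionally on $W'$. This yields

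$$EG_2(g)^4\le C\Big\{B^{-4}\Big(\sum\tau_u^2\Big)^2+\sum\tau_u^4\Big\}\le C\gamma^4\|g\|^4n^{-2}(B^{-4}+n^{-1}),$$

which is (5.5).

The remainder $R(g)$ is the sum of the centered versions of

$$\sum_ua_{uu}Z_u^2,\qquad2\operatorname{Re}\int gD^-\overline{D^+},\qquad\int g|D^+|^2 .$$

The first has variance at most $C\max_u|a_{uu}|\sum_u|a_{uu}|\le C\gamma^2\|g\|_1^2/n$. For the second, (5.7) and $\gamma f^+\le(f^+)^2$ give

$$\sum_{u,v}\Big|\int gb_u^-\overline{b_v^+}\Big|^2\le\frac{C\gamma}{n}\int g^2\,(K*f^+)\le\frac Cn\int g^2F_\gamma,$$

and Lemma 5.1(i) applies. The third is covered by Lemma 5.2 for the filter $A^+$. ∎

Inequality (5.4) controls moments only up to order $2L$, whereas a branch may contain about $n$ nodes. We bridge this gap by cutting each branch into pieces whose size is comparable to its depth.

**Lemma 5.4** *Put $\Xi_I=n\gamma^{-2}\sum_{i=1}^rG_1(\psi_{I,i})^2$. There is a constant $\kappa_1$, depending only on $r$, such that for every node $J$ and every $\gamma>0$,*

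$$E\max_{S\text{ branch at }J}\ \sum_{I\in S}\big(\Xi_I-\kappa_1w(I,J)\big)\le C .$$

**Proof:** For $1\le l\le L$, let $\mathfrak B_l$ be the family of nonempty connected sets of fewer than $2l$ nodes $I\subseteq J$, all with $d(I,J)<l$. Connectedness refers to the parent–child relation. There are fewer than $2^l$ choices for the top node, and at most $4^k$ binary shapes with $k$ nodes. Hence $\#\mathfrak B_l\le32^l$.

Fix $\mathcal B\in\mathfrak B_l$ and put $N_{\mathcal B}=\min_{I\in\mathcal B}N_I$. Each point lies in at most one node of each level. Therefore every unit vector $g$ in the span of $\{\psi_{I,i}:I\in\mathcal B\}$ satisfies $\|g\|_\infty\le C(n/N_{\mathcal B})^{1/2}$.

The unit sphere of this span has a $1/2$-net with at most $5^{2rl}$ points. The quantity $(\sum_{\mathcal B}\Xi_I)^{1/2}$ is at most twice the maximum of $n^{1/2}\gamma^{-1}|G_1(g)|$ over the net. Applying (5.4) with $k=2l$, we obtain a constant $C_r$, depending only on $r$, such that

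$$E\Big(\sum_{I\in\mathcal B}\Xi_I\Big)^l\le\Big(\frac{t_{l,\mathcal B}}{64}\Big)^l,\qquad t_{l,\mathcal B}=C_r\Big(l+\frac{l^2}{N_{\mathcal B}}\Big).$$

Since $(x-t)_+\le x^lt^{1-l}$ for $x\ge0$,

$$E\sum_{l=1}^L\sum_{\mathcal B\in\mathfrak B_l}\Big(\sum_{I\in\mathcal B}\Xi_I-t_{l,\mathcal B}\Big)_+\le2C_r\sum_{l\ge1}l^22^{-l}\le C. \tag{5.9}$$

Now let $S$ be a nonempty branch at $J$, and put $l=1+\max_{I\in S}d(I,J)$, so that $l\le\#S$. Repeatedly choose a deepest node that has at least $l$ remaining descendants, counting itself, and remove those descendants. Each removed piece has between $l$ and $2l-1$ nodes. At the end, fewer than $l$ nodes remain, and they form a branch at $J$. Thus $S$ is partitioned into at most $2\#S/l$ members of $\mathfrak B_l$.

Let $I$ be a deepest node of a piece $\mathcal B$, so that $N_{\mathcal B}=N_I$. If $d(I,J)\ge(l-1)/2$, then $l^2\le8d(I,J)^2+2$. Otherwise $I$ lies more than $(l-1)/2$ levels above a deepest node of $S$, so $N_I\ge2^{(l-1)/2}\ge l^2/8$. In both cases $l^2/N_{\mathcal B}\le8w(I,J)$. Summing over the pieces gives

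$$\sum_{\mathcal B}t_{l,\mathcal B}\le10C_r\sum_{I\in S}w(I,J).$$

The lemma follows from (5.9) with $\kappa_1=10C_r$. ∎

From now on, let $\kappa\ge\kappa_0:=144r^4(\kappa_1+1)$.

**Lemma 5.5** *For a dyadic interval $J$, put $\gamma_J=2r^2\langle f_n\rangle_J$. Then*

$$E\Delta_J\le C\Big\{\frac{\gamma_J^2}{n}+\int_JF_{\gamma_J}+\frac{L^3\gamma_J^2|J|}{n}\Big\}.$$

**Proof:** If $J$ is not a node, then $\Delta_J=0$. Otherwise apply Lemma 5.3 with $\gamma=\gamma_J$. Using $x\le\gamma^2/n+nx^2/\gamma^2$, we have

$$3\|e_I\|^2\le\frac{9\gamma^2}{n}(\Xi_I+1)+9\Theta_I,\qquad\Theta_I=\frac n{\gamma^2}\Big(\sum_iG_2(\psi_{I,i})^2\Big)^2+\sum_iR(\psi_{I,i})^2 .$$

Let $\mathcal A$ be the event $\langle Y\rangle_J<\langle f_n\rangle_J/2$. By (2.3) and the choice of $\kappa_0$, every node $I\subseteq J$ satisfies

$$\hat\delta_I^2\ge\frac{9\gamma^2}{n}(\kappa_1+1)\,w(I,J)\,(1-\mathbf 1_{\mathcal A}).$$

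Lemma 5.4 therefore gives

$$E\Delta_J\le\frac{C\gamma^2}{n}+9\sum_{I\subseteq J}E\Theta_I+\frac{C\gamma^2}{n}\Pr(\mathcal A)\sum_{I\subseteq J}w(I,J), \tag{5.10}$$

where the sums run over nodes.

The interval $J$ contains at most $2N_J$ nodes. These satisfy $\sum_{I,i}\psi_{I,i}^2\le Cn\mathbf 1_J$ and $\sum_{I,i}\|\psi_{I,i}\|_1^2\le rL|J|$. By (5.5) and (5.6),

$$\sum_{I\subseteq J}E\Theta_I\le C\Big\{\frac{L^3\gamma^2|J|}{n}+\int_JF_\gamma\Big\}.$$

Next take $g=\mathbf 1_J/|J|$. By (5.4) and (5.5), $E(G_1(g)+G_2(g))^4\le C\gamma^4N_J^{-2}$. Markov's inequality, with fourth moments for $G_1+G_2$ and second moments for $R$, yields

$$\Pr(\mathcal A)\le C\Big\{\frac1{N_J^2}+\frac1n+\frac{n}{\gamma^2N_J^2}\int_JF_\gamma\Big\}.$$

Finally, $\sum_{I\subseteq J}w(I,J)\le CN_J\ln^2(2N_J)$. Insert these bounds in (5.10), and use $\ln^2(2N_J)\le C\min(N_J,L^2)$ and $N_J=n|J|/\pi$. ∎

**Lemma 5.6** *Put $v_I=\max_{J\supseteq I}w(I,J)\langle F\rangle_J$. For every nonempty tree $T$,*

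$$E\|\hat f-f\|^2\le C\Big\{\|f-P_Tf\|^2+\frac1n\sum_{I\in T}v_I+\|f-f_n\|^2+\frac{L^3\|f\|^2}{n}\Big\}.$$

**Proof:** We bound the three parts of (5.1). The first is at most $C(\|f-P_Tf\|^2+\|f-f_n\|^2)$.

For the second, Lemma 5.2 gives

$$E\|P(Y-f_n)\|^2\le \frac{C\|f\|^2}{n},\qquad E\|e_I\|^2\le \frac{Cv_I}{n},\qquad \operatorname{Var}\langle Y\rangle_J\le \frac{C\langle F\rangle_J}{N_J}.$$

Jensen's inequality gives $\langle f_n\rangle_J^2\le\langle F\rangle_J$. Consequently,

$$E\hat\delta_I^2\le\frac{2\kappa}{n}\Big\{v_I+\sum_{J\supseteq I}w(I,J)\operatorname{Var}\langle Y\rangle_J\Big\}\le\frac{Cv_I}{n}\Big(1+\sum_{J\supseteq I}\frac1{N_J}\Big)\le\frac{Cv_I}{n}.$$

For the third, we sum Lemma 5.5 over $J\in\mathcal P$. The parent $I$ of $J$ belongs to $T$, and $\gamma_J^2\le C\langle F\rangle_J\le Cv_I$. Thus

$$\sum_{J\in\mathcal P}\gamma_J^2\le C\sum_{I\in T}v_I,\qquad\sum_{J\in\mathcal P}\gamma_J^2|J|\le C\|f_n\|^2\le C\|f\|^2 .$$

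It remains to bound $\sum_J\int_JF_{\gamma_J}$. Expansion in Legendre polynomials shows that $|P_Tf_n|\le r^2\langle f_n\rangle_J=\gamma_J/2$ on $J$. Hence $f\le2|f-P_Tf_n|$ wherever $f>\gamma_J$ on $J$. For $|x|\in J'\in\mathcal P$ and any $J\in\mathcal P$, it follows that

$$f(x)^2\mathbf 1\{f(x)>\gamma_J\}\le4(f-P_Tf_n)^2(x)+\gamma_{J'}^2\mathbf 1\{J\ne J'\}.$$

Multiply by $K(\lambda-x)$, integrate over $\lambda\in J$ and $x\in[-\pi,\pi]$, and sum over $J$. For any arc $\Omega$ of the circle, (5.2) gives

$$\int_{x\in\Omega}\int_{\lambda\notin\Omega}K(\lambda-x)\,d\lambda\,dx\le\int_{-\pi}^\pi|t|K(t)\,dt\le \frac Cn.$$

Therefore

$$\sum_{J\in\mathcal P}\int_JF_{\gamma_J}\le8\|f-P_Tf_n\|^2+\frac Cn\sum_{J\in\mathcal P}\gamma_J^2 .$$

Since $\|f-P_Tf_n\|\le\|f-P_Tf\|+\|f-f_n\|$, the proof is complete. ∎

The remaining lemmas are deterministic. Put $\vartheta=\min(1,p,q)$.

**Lemma 5.7** *Let $p\le2$, $\sigma>0$, $s<r$ and $f\in B^s_{p,q}(M)$. Put*

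$$\beta_j=2^{j\sigma}\Big(\sum_{I\in\mathcal D_j}\|Q_If\|^p\Big)^{1/p}.$$

*Then $\|f\|\le CM$ and $\|\beta\|_{\ell^q}\le CM$.*

**Proof:** Write $\epsilon_j=2^{js}\omega_r(f,2^{-j})_p$. Whitney's theorem, in its piecewise form (DeVore and Lorentz, 1993, Chapters 6 and 12), provides piecewise polynomials $S_j$ of degree less than $r$ on $\mathcal D_j$ with $\|f-S_j\|_{L^p[0,\pi]}\le C2^{-js}\epsilon_j$. By equivalence of norms on polynomials and $p\le2$, for $i\ge j$,

$$\Big(\sum_{I\in\mathcal D_j}\|S_{i+1}-S_i\|_{L^2(I)}^p\Big)^{1/p}\le C2^{i(1/p-1/2)}\|S_{i+1}-S_i\|_{L^p}\le C2^{-i\sigma}\epsilon_i .$$

The case $j=0$ shows that $S_i\to f$ in $L^2$ and that $\|f\|\le CM$. Since $Q_IS_j=0$ for $I\in\mathcal D_j$, we also get $\beta_j^\vartheta\le C\sum_{i\ge j}2^{-\vartheta\sigma(i-j)}\epsilon_i^\vartheta$. Young's inequality in $\ell^{q/\vartheta}$ finishes the proof. ∎

**Lemma 5.8** *Let $0<\alpha<1/2$. If $\|f\|\le CM$ and $\sum_{I\in\mathcal D_j}\|Q_If\|^2\le CM^22^{-2\alpha j}$ for all $j$, then $\|f-f_n\|\le CMn^{-\alpha}$.*

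**Proof:** A piecewise polynomial $g$ of degree less than $r$ on $\mathcal D_{j+1}$ satisfies

$$\|g(\cdot-t)-g\|\le C\min\{1,(2^j|t|)^{1/2}\}\|g\|.$$

This is seen by treating separately the points within $|t|$ of a knot. Summing over the levels of the expansion of $f$ gives $\|f(\cdot-t)-f\|\le CM|t|^\alpha$. Integrate against $K$, and use (5.2) and Jensen's inequality. ∎

Let $j_s$ be the largest integer with $2^{j_s(2s+1)}\le n$. Note that $2^{j_s}/n\le n^{-2\nu}$. For the next lemma and the proof of Theorem 3.1, take $\alpha=\sigma$ if $\sigma\le\nu$, and otherwise fix $\alpha$ with $\nu<\alpha<\min(\sigma,1/2)$. In all cases $0<\alpha<1/2$ and $n^{-2\alpha}\le C\rho_n$.

**Lemma 5.9** *Under the assumptions of Lemma 5.7, there is a nonempty tree $T$ with*

$$\|f-P_Tf\|^2+\frac1n\sum_{I\in T}v_I\le CM^2\rho_n .$$

**Proof:** *Step 1: averages of $F$.* Put $\epsilon=\frac12\min(\alpha,1/2-\alpha)$ and

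$$\beta_m^*=M2^{-\epsilon m}+\sup_i2^{-\epsilon|i-m|}\beta_i,\qquad y_m=2^{m(1-2\alpha)}(\beta_m^*)^2 .$$

Then $\beta_m\le\beta_m^*$, $\|\beta^*\|_{\ell^q}\le CM$ and $\beta_{m'}^*\le2^{\epsilon|m-m'|}\beta_m^*$. Thus, for some $\eta>0$ and all $m,k\ge0$,

$$2^{\eta k}y_m\le y_{m+k}\le2^{(1-\eta)k}y_m. \tag{5.11}$$

Since $p\le2$, we have $\sum_{I\in\mathcal D_j}\|Q_If\|^2\le2^{-2\alpha j}\beta_j^2$. The part of the expansion of $f$ formed by $Pf$ and the levels $j<m$ is therefore bounded uniformly by $C2^{m(1/2-\alpha)}\beta_m^*$. The rest has norm at most $C2^{-m\alpha}\beta_m^*$.

It follows that $\int_\Omega f^2\le C2^{-m}y_m$ for every subset $\Omega$ of the circle with $|\Omega|\le\pi2^{-m}$. This bound is translation invariant, so it also holds for $F=K*f^2$. Cutting a larger set into pieces, we obtain

$$\langle F\rangle_\Omega\le Cy_m\quad\text{whenever }|\Omega|\ge\pi2^{-m}. \tag{5.12}$$

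*Step 2: the tree.* For $j<L$, put

$$i_j=\min\big\{j,\lfloor(2s)^{-1}\log_2N_j\rfloor\big\},\qquad m_j=j-i_j .$$

At level $j$, mark the $2^{i_j}$ nodes with the largest $\|Q_If\|$. Let $T$ consist of the marked nodes and their ancestors. Since $N_j^{1/(2s)}$ decreases geometrically, $T$ has at most $C2^{i_j}$ nodes of level $j$.

*Step 3: the cost of a level.* Let $\bar v_I=\max_{J\supseteq I}\langle F\rangle_J$. Suppose that $2^i$ nodes of level $j$ have $\bar v_I\ge t$. The maximal dyadic intervals $J$ with $\langle F\rangle_J\ge t$ are disjoint, and their union has measure at least $\pi2^{i-j}$. Hence $t\le Cy_{j-i}$ by (5.12). In view of (5.11), the sum of $\bar v_I$ over any $2^{i_j}$ nodes of level $j$ is at most

$$C\sum_{i=0}^{i_j}2^iy_{j-i}\le C2^{i_j}y_{m_j}.$$

Now let $I$ have level $j$, let $J\supseteq I$, and write $d=d(I,J)$. If $d^2\le N_j$, then $w(I,J)\langle F\rangle_J\le2\bar v_I$. If $d^2>N_j$, then $2^{i_j}\le d^{1/s}$, and (5.11) and (5.12) give

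$$w(I,J)\langle F\rangle_J\le Cd^2y_{j-d}\le Cd^22^{-\eta d}y_j\le Cd^{2+1/s}2^{-\eta d}y_{m_j}\le Cy_{m_j}.$$

Therefore

$$\frac1n\sum_{I\in T\cap\mathcal D_j}v_I\le \frac Cn\,2^{i_j}y_{m_j}=C\,\frac{2^j}{n}\,2^{-2\alpha m_j}(\beta_{m_j}^*)^2. \tag{5.13}$$

*Step 4: summation.* For $j\le j_s$ we have $m_j=0$ and all nodes are marked. By (5.13), these levels contribute at most $CM^2n^{-2\nu}$. The levels $j\ge L$ contribute at most $CM^2n^{-2\alpha}$ to $\|f-P_Tf\|^2$.

For $j_s<j<L$ we have $2^{2si_j}\asymp N_j$, or equivalently

$$2^j/n\asymp n^{-2\nu}2^{2\nu m_j}.$$

Each unmarked node of level $j$ has $\|Q_If\|\le2^{-i_j/p}2^{-j\sigma}\beta_j$. Since $2/p-1=2s-2\sigma$,

$$\sum_{I\in\mathcal D_j\setminus T}\|Q_If\|^2\le2^{-i_j(2/p-1)}2^{-2j\sigma}\beta_j^2\le C\,\frac{2^j}{n}\,2^{-2\sigma m_j}\beta_j^2 .$$

Combining this with (5.13) and $\alpha\le\sigma$, the intermediate levels contribute at most

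$$Cn^{-2\nu}\sum_{j_s<j<L}2^{2(\nu-\alpha)m_j}\big\{\beta_j^2+(\beta_{m_j}^*)^2\big\}.$$

In this range the $m_j$ are strictly increasing integers in $[0,L-1]$. The last sum is thus at most $CM^2$ if $\sigma>\nu$, and at most $CM^2n^{2(\nu-\sigma)}$ if $\sigma<\nu$. If $\sigma=\nu$, Hölder's inequality bounds it by $CM^2L^{(1-2/q)_+}$. ∎

**Proof of Theorem 3.1.** If $p>2$, then $B^s_{p,q}(M)\subseteq B^s_{2,q}(CM)$, and $\rho_n=n^{-2\nu}$ for both balls. We may therefore assume $p\le2$. Apply Lemma 5.6 with the tree of Lemma 5.9. Lemmas 5.7 and 5.8 give $\|f-f_n\|^2\le CM^2n^{-2\alpha}$. Finally, $L^3\|f\|^2/n\le CM^2n^{-2\nu}$. ∎

**Proof of Theorem 3.2.** Fix a nonempty set $\mathcal M\subseteq\{0,\dots,L-1\}$. We shall show that the minimax risk is at least

$$cM^2(\#\mathcal M)^{-2/q}\,n^{-2\nu}\sum_{m\in\mathcal M}2^{2m(\nu-\sigma)}. \tag{5.14}$$

The theorem follows by taking $\mathcal M=\{L-1\}$ if $\sigma<\nu$, taking $\mathcal M=\{0,\dots,L-1\}$ if $\sigma=\nu$ and $q>2$, and taking $\mathcal M=\{0\}$ otherwise.

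*Step 1: the hypotheses.* Let $\eta$ be a smooth even function with values in $[0,1]$, equal to one on $[-\pi,\pi]$ and compactly supported in $(-2\pi,2\pi)$. On $[-\pi,\pi]$ put $\eta_k(x)=\eta(2^kx)$, so that $\eta_0=1$. For $m\in\mathcal M$ and a small constant $c_0>0$, put

$$\Lambda_m=c_0M(\#\mathcal M)^{-1/q}2^{m(1/p-s)},\qquad i(m)=\Big\lfloor\frac{\log_2(n2^{-m})}{2s+1}\Big\rfloor .$$

Divide $(\pi2^{-m-1},\pi2^{-m}]$ into $2^{i(m)}$ equal intervals. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with values in $[0,1]$. Let $\chi_{ml}$ be $\chi$ rescaled to the $l$-th interval and extended evenly. For $\omega_{ml}\in\{0,1\}$ and a small constant $\varepsilon\in(0,1)$, define

$$f_\omega=\sum_{m\in\mathcal M}\Lambda_m\Big\{\sum_{k=0}^m4^{k-m}\eta_k+\varepsilon2^{-si(m)}\sum_l\omega_{ml}\chi_{ml}\Big\}.$$

Each $f_\omega$ is even, smooth and strictly positive. It is therefore the spectral density of a process (2.1) with Gaussian innovations.

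*Step 2: membership in the ball.* Suppose that a smooth periodic $g$ is supported on a set of measure at most $C2^{-k}$, with $\|g\|_\infty\le b$ and $\|g^{(r)}\|_\infty\le Cb2^{rk'}$. Call $k'$ its level and $z=b2^{sk'-k/p}$ its size. Then $\|g\|_{L^p}\le Cz2^{-sk'}$ and

$$2^{js}\omega_r(g,2^{-j})_p\le Cz\,2^{-\min(s,r-s)|j-k'|}.$$

Write $z_0=c_0M(\#\mathcal M)^{-1/q}$. The term $\Lambda_m4^{k-m}\eta_k$ has level $k$ and size $z_02^{-(m-k)(2+s-1/p)}$, which is at most $z_02^{-(m-k)}$ because $\sigma\ge0$. The sum of the bumps belonging to $m$ has level $m+i(m)$ and size at most $z_0$. Moreover, $m+i(m)$ differs by less than one from an affine function of $m$ with slope $2\nu$, so it takes each value at most $C$ times.

By Young's inequality, the sums of the $\vartheta$-th powers of the sizes at each level form a sequence of $\ell^{q/\vartheta}$ norm at most $C(c_0M)^\vartheta$. A second application of Young's inequality bounds the Besov norm of $f_\omega$ by $Cc_0M$. Thus $f_\omega\in B^s_{p,q}(M)$ when $c_0$ is small.

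*Step 3: neighbouring hypotheses.* Let $\omega'$ be obtained from $\omega$ by changing $\omega_{ml}$ from zero to one, and put

$$g_{ml}=f_{\omega'}-f_\omega=\varepsilon\Lambda_m2^{-si(m)}\chi_{ml}\ge0 .$$

We compare $f_\omega$ with an autoregressive spectral density. Put $\theta=1-2^{-m}$ and

$$\phi(x)=\frac{\Lambda_m}{2}\,\frac{(1-\theta)^2}{|1-\theta e^{\mathbf ix}|^2}.$$

The identity $|1-\theta e^{\mathbf ix}|^2=4^{-m}+2\theta(1-\cos x)$ shows that

$$\phi\le\Lambda_m\sum_{k=0}^m4^{k-m}\eta_k\le f_\omega,\qquad\text{and}\qquad\phi\ge\Lambda_m/22\ \text{ on }|x|\le\pi2^{-m}.$$

Let $\Sigma(g)$ be the $n\times n$ matrix with entries $\int_{-\pi}^\pi g(x)e^{\mathbf i(a-b)x}dx$. The eigenvalues $\lambda_i$ of $\Sigma(f_\omega)^{-1}\Sigma(g_{ml})$ are nonnegative. By the minimax principle, they do not decrease when $f_\omega$ is replaced by $\phi$. The Kullback–Leibler divergence between the two Gaussian laws therefore satisfies

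$$\mathrm{KL}(\omega',\omega)=\frac12\sum_i\{\lambda_i-\ln(1+\lambda_i)\}\le\frac14\operatorname{tr}\big\{[\Sigma(\phi)^{-1}\Sigma(g_{ml})]^2\big\}.$$

Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials in $e^{\mathbf ix}$ for the weight $\phi$. Here $p_0$ is constant, and $p_a$ is proportional to $e^{\mathbf i(a-1)x}(e^{\mathbf ix}-\theta)$ for $a\ge1$. Consequently,

$$2\pi|p_0|^2\phi\le\frac{1+\theta}{1-\theta}\le2n,\qquad2\pi|p_a|^2\phi=1\quad(a\ge1).$$

Computing the trace in this basis and applying Bessel's inequality in $L^2(\phi\,dx)$, we find that it equals

$$\sum_{a,b}\Big|\int_{-\pi}^\pi g_{ml}\,p_a\bar p_b\Big|^2\le\int_{-\pi}^\pi\Big(\frac{g_{ml}}{\phi}\Big)^2\sum_a|p_a|^2\phi\le Cn\varepsilon^22^{-(2s+1)i(m)-m}\le C\varepsilon^2 .$$

For small $\varepsilon$, Pinsker's inequality bounds the total variation distance between neighbouring laws by $1/2$.

*Step 4: Assouad's bound.* The $g_{ml}$ have disjoint supports, and $\|g_{ml}\|^2\ge c\Lambda_m^2/n$. Assouad's argument (Tsybakov, 2009, Section 2.7) gives, for every estimator,

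$$\max_\omega E\|\tilde f-f_\omega\|^2\ge\frac18\sum_{m,l}\|g_{ml}\|^2\ge\frac cn\sum_{m\in\mathcal M}\Lambda_m^2(n2^{-m})^{1-2\nu}.$$

Since $2/p-2s=1-2\sigma$, this is (5.14). ∎

**Proof of Theorem 3.3.** For the lower bound, take $\mathcal M=\{0\}$ in the preceding proof. Then $c_0M\le f_\omega\le2c_0M\le M$ for small $c_0$.

For the upper bound, Theorem 3.1 allows us to assume $p<2$. Since $f\le M$, we have $v_I\le M^2(1+L^2/N_I)$ and $\|Q_If\|\le M|I|^{1/2}$. The latter bound and Lemma 5.7 give

$$\sum_{I\in\mathcal D_j}\|Q_If\|^2\le C(M2^{-j/2})^{2-p}(M2^{-j\sigma})^p=CM^22^{-jsp}.$$

The condition $\sigma>0$ is equivalent to $sp>2\nu$. Lemma 5.8, with $\nu<\alpha<\min(sp,1)/2$, therefore yields $\|f-f_n\|^2\le CM^2n^{-2\nu}$.

Let $T$ be the smallest tree containing all nodes of level at most $j_s$ and all nodes with $\|Q_If\|>Mn^{-1/2}$. By Lemma 5.7 and a geometric sum over descendants, the number of its nodes of level $j>j_s$ is at most

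$$C(n^{1/2}2^{-j\sigma})^p\le C2^{j_s}2^{-p\sigma(j-j_s)}.$$

With $\epsilon=\min(1,p\sigma/2)$, we have $L^2/N_j\le L^2N_j^{-\epsilon}\le C2^{\epsilon(j-j_s)}$ for all $j<L$. Hence $\sum_{I\in T}v_I\le CM^22^{j_s}$.

Every dyadic interval outside $T$, including those of level at least $L$, has $\|Q_If\|\le CMn^{-1/2}$. Thus

$$\|f-P_Tf\|^2\le C\sum_{j>j_s}(Mn^{-1/2})^{2-p}(M2^{-j\sigma})^p\le \frac{CM^22^{j_s}}{n}.$$

Lemma 5.6 and $2^{j_s}/n\le n^{-2\nu}$ complete the proof. ∎

## REFERENCES

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262.

Bigot, J., Biscay Lirio, R., Loubes, J.-M. and Muñiz Alvarez, L. (2009). Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026.

Birgé, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields* **158**, 533–574.

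Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16**, 1–36.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory.* Holden-Day, Oakland.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods.* Second edition. Springer, New York.

Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11**, 192–226.

Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* **7**, 267–298.

Dahlhaus, R. (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. *Ann. Statist.* **16**, 808–841.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870–1911.

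Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921.

Efromovich, S. (1998). Data-driven efficient estimation of the spectral density. *J. Amer. Statist. Assoc.* **93**, 762–769.

Fryzlewicz, P., Nason, G. P. and von Sachs, R. (2008). A wavelet-Fisz approach to spectrum estimation. *J. Time Ser. Anal.* **29**, 868–880.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

Li, L. and Zhang, B. (2019). Nonlinear wavelet-based estimation to spectral density for stationary non-Gaussian linear processes. Manuscript, University of New Hampshire.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press, Cambridge.

Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* **17**, 601–633.

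Sart, M. (2021). Minimax bounds for Besov classes in density estimation. *Electron. J. Statist.* **15**, 3184–3216.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.
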